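# Numerically Stable Super-Convergence of Deep Neural Networks on Sobolev and Besov Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Sobolev or Besov ball of smoothness $s$ on $\Omega=[0,1]^d$ which is compact in $L_p(\Omega)$. Networks of fixed width and depth $L$ approximate it at the super-convergent rate $L^{-2s/d}$ with any nonlinear piecewise linear activation, but the known constructions need about $L$ significant bits per parameter. We ask whether this rate survives when every parameter and every arithmetic operation carries a relative error $\eta$. For the ReLU it does: the optimal error is of the order of $L^{-2s/d}$ plus the error caused by rounding the input, and it is attained with weights which are powers of two. For the leaky ReLU it does not, however large the weights are. We classify all monotone piecewise linear activations. The optimal rate requires $\Theta(\log L)$ significant bits if the activation has the ReLU as a scaling limit at zero or infinity, and $\Theta(L)$ significant bits otherwise.

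## 1 Introduction

Deep neural networks are almost always evaluated in floating-point arithmetic. Their approximation theory is mostly developed in exact arithmetic, and one of its most striking results, the super-convergence of very deep networks, is commonly regarded as numerically unstable. In this paper we determine when this is so.

We first fix the function classes. Let $\Omega=[0,1]^d$, $s>0$ and $1\le p,q,r\le\infty$. Let $X$ be the Sobolev space $W^s(L_q(\Omega))$ or the Besov space $B^s_r(L_q(\Omega))$, defined as in [16]. We always assume that

$$\frac1q-\frac1p<\frac sd. \tag{1.1}$$

Write $\omega_k(f,t)_q$ for the $k$-th modulus of smoothness in $L_q$. For $k>s$ we have $\omega_k(f,t)_q\le Ct^s\|f\|_X$. By the embedding theorems [5, 18], there is a $0<\beta\le\min\{s,1\}$ such that

$$ct\le\omega(t):=\sup_{\|f\|_X\le1}\omega_1(f,t)_p\le Ct^\beta,\qquad 0<t\le1. \tag{1.2}$$

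Next we describe the networks. Let $\Theta^{W,L}$ be the set of parameter vectors (weights and biases) of fully connected networks $\mathbb R^d\to\mathbb R$ with at most $L$ hidden layers of width at most $W$. We write $g_\theta^\rho$, or $g_\theta$, for the function computed with activation $\rho$. The ReLU is $\sigma(z)=\max\{z,0\}$.

We call $\rho$ *admissible* if it is continuous, piecewise linear with finitely many pieces, not affine, and has a connected or empty zero set. The last condition is automatic for monotone $\rho$. On $\Omega$, all admissible activations generate the same functions, up to a constant factor in the width.

For $0<\eta\le1/2$ let

$$\mathcal U_\eta(\theta)=\{\theta':\ |\theta_i'-\theta_i|\le\eta|\theta_i|\text{ for all }i\}.$$

The quantities we study are

$$e_\eta^\rho(f,\theta)=\Big\|\sup_{\theta'\in\mathcal U_\eta(\theta)}|f-g^\rho_{\theta'}|\Big\|_{L_p(\Omega)},\qquad E^\rho_\eta(W,L)=\sup_{\|f\|_X\le1}\ \inf_{\theta\in\Theta^{W,L}}e^\rho_\eta(f,\theta).$$

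The perturbation may depend on the input, so this covers rounding errors as well as inaccurate weights. Indeed, in the standard model of floating-point arithmetic with unit roundoff $u$ and no overflow or underflow, the computed output at $x$ is $g_{\theta'}(x)$ for some $\theta'\in\mathcal U_\eta(\theta)$ with $\eta=O((W+d)u)$ [9, Section 3.1]. We refer to $\log(1/\eta)$ as the number of significant bits.

In exact arithmetic, the optimal rate at fixed width is $L^{-2s/d}$, which has twice the classical exponent. This was found by Yarotsky [20], extended to higher smoothness in [10, 21], and proved under (1.1) by Siegel [16]. Yang [19] subsequently obtained the rate $(WL)^{-2s/d}$ under (1.1), and Nagler [13] obtained $(W^2L^2\log W)^{-s/d}$ for Hölder classes with bounded parameters.

These constructions use bit extraction [1, 2] to read about $L$ digits from a single parameter. An exponentially small relative error changes those digits. Metric entropy forces the parameters to carry this much information [11, 14, 21], and on these grounds super-convergence is described in [16] as inherently unstable. Universal approximation under floating-point operations is known [15], but we know of no earlier determination of $E^\rho_\eta$.

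The answer depends on a property of $\rho$ which plays no role in exact arithmetic. We call an admissible $\rho$ *rectifying* if at least one of the following holds:

- exactly one of its slopes at $\pm\infty$ is zero;
- $\rho(0)=0$ and exactly one of its one-sided slopes at $0$ is zero.

The ReLU and ReLU6, $z\mapsto\min\{\sigma(z),6\}$, are rectifying. The leaky ReLU, absolute value, soft threshold, hard tanh and hard sigmoid are not. Note that the last two differ from ReLU6 only by affine changes of variables.

Our first two theorems are upper bounds. In both, $W_0$ is an absolute constant times $d$.

**Theorem 1.** *There are $C,\eta_0>0$ with the following property. If $\|f\|_X\le1$, $L\ge1$ and $0<\eta\le\eta_0$, then some $\theta\in\Theta^{W_0,L}$, all of whose non-zero entries are signed powers of two, satisfies*

$$e^\sigma_\eta(f,\theta)\le C\big(L^{-2s/d}+\omega_1(f,\eta)_p+\eta\big).$$

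*When $p=\infty$, a single $\theta$ works for all $\eta\le\eta_0$. The same conclusions hold for every rectifying activation, without the restriction on the entries.*

**Theorem 2.** *For every admissible $\rho$ there is a $C$ such that, whenever $\eta\le(2L)^{-C}$,*

$$E^\rho_\eta(W_0,L)\le C\big(L\min\{L,\log(1/\eta)\}\big)^{-s/d}.$$

The next theorem gives the lower bounds. It places no restriction on the size of the parameters. Set $\nu=1$ if $\rho$ is bounded or has zero set $\{0\}$, and $\nu=2$ otherwise.

**Theorem 3.** *Let $\rho$ be admissible, $W,L\ge1$ and $0<\eta\le1/2$. Then*

$$E^\rho_\eta(W,L)\ge c\big((W^3L^2)^{-s/d}+\omega(\eta)\big). \tag{1.3}$$

*If $\rho$ is not rectifying, then also*

$$E^\rho_\eta(W,L)\ge c\Big(W^2L\big(\log(1/\eta)+\log^\nu(2WL)\big)\Big)^{-s/d}. \tag{1.4}$$

Together these theorems give the following dichotomy.

**Corollary 1.** *Fix $W\ge W_0$ and an admissible $\rho$. If $\rho$ is rectifying and $\eta\le\eta_0$, then*

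$$E^\rho_\eta(W,L)\asymp L^{-2s/d}+\omega(\eta).$$

*If $\rho$ is not rectifying and $\log(1/\eta)\ge C\log^\nu(2L)$, then*

$$E^\rho_\eta(W,L)\asymp\big(L\min\{L,\log(1/\eta)\}\big)^{-s/d}.$$

*The number of significant bits needed for the rate $L^{-2s/d}$ is of order $\log L$ in the first case and of order $L$ in the second.*

For example, a Lipschitz function has a ReLU approximant of depth $L$ whose uniform error under perturbation is $O(L^{-2/d}+\eta)$. The effect of rounding does not grow with the depth at all. For the leaky ReLU with $\eta=L^{-A}$ and $A$ large, the optimal error is of order $(L\log L)^{-1/d}$.

The main idea behind Theorem 1 is to store bits in the exponents of the weights. A ReLU neuron can either pass a number of unknown magnitude or replace it by exactly zero, and relative errors disturb neither operation. This suffices to simulate a register machine. Storing integers as exponents is an old device for counter machines [12], and simulating machines by piecewise linear networks is classical [17]. Here we must also enter and leave this representation with error $O(\eta)$, uniformly in the depth.

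Theorem 1 is consistent with the entropy bound, since its exponents have $O(L)$ binary digits. Weights of doubly exponential range are unavoidable, as we note in Section 5, so the theorem is not a recipe for existing hardware. It shows that the information needed for super-convergence does not force sensitivity to rounding. It also makes no claim about the map $f\mapsto\theta$, which cannot be continuous at this rate [4].

The difficulty in proving (1.4) is that the parameters are unbounded and the VC-dimension has the same order for all admissible activations. We instead choose perturbations which prevent all exact cancellation. Without a rectifying activation, the magnitude of every neuron is then governed by one of polynomially many paths through the network, and only a few bits of each exponent matter. This bound concerns worst-case relative errors. It does not exclude constructions which exploit exact cancellation in a particular rounding mode.

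Section 2 contains the stable network constructions, and Section 3 a program for sparse sets. Theorems 1 and 2 are proved in Section 4, and Theorem 3 in Section 5. Logarithms are to base 2. The constants $c,C,\eta_0$ may depend on $s,p,q,r,d,\rho$, and $c,C$ may vary between occurrences.

## 2 Basic Stable Network Constructions

Until Proposition 2, the activation is $\sigma$ and all non-zero parameters are signed powers of two. An expression such as $\sigma(a-2b)$ denotes a perturbed neuron, in which each term is multiplied by its own factor in $[1-\eta,1+\eta]$. Our assertions hold for every choice of these factors when $\eta$ is small enough. The networks themselves do not depend on $\eta$.

All neurons are non-negative. Copying them, adding them and scaling them by powers of two therefore costs a relative error of at most $\eta$ per layer. A factor 3 is realized by adding two neurons.

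Our basic tool is the *gate* $\sigma(v-Ht)$, where $H$ is a large power of two. For every $\eta\le1/2$ it lies in $[0,(1+\eta)v]$. It copies $v$ when $t=0$, and it is exactly zero when $Ht\ge3v$.

We need a median whose error is small relative to the median itself, even if some inputs are enormous. The proof is in Appendix A.

**Lemma 1 (Median Network).** *For odd $m$, there is a network of width $O(m)$ and depth depending only on $m$ which computes the median of $m$ non-negative numbers with relative error at most $C(m)\eta$.*

Let $K$ be a positive integer, and put $\Lambda=2^K$ and $\ell(u)=\log_\Lambda u$. The next network moves its input into the exponent. It uses the familiar fact that dyadic grids shifted by $1/3$ stay apart at every scale.

**Lemma 2 (Exponentiation Network).** *Let $K\ge J\ge1$ and $\delta=\eta+2^{-J}$. There is a network of bounded width and depth $O(J)$ which maps every $x\in[0,1]$ to a number $u>0$ with $|2^{-J}\ell(u)-x|\le C\delta$.*

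*Proof.* Fix $i\in\{0,1,2\}$ and let $z=(x+i/3)/2\in[0,1)$ have binary digits $z_1,z_2,\dots$. Put $r_j=3(2^jz-\lfloor2^jz\rfloor)$. Then $r_0=(3x+i)/2$ and $r_j=2r_{j-1}-3z_j$, and $z_j=1$ exactly when $2r_{j-1}\ge3$.

The network starts with a perturbed value $\hat r_0$ of $r_0$ and with $u_0=\Lambda^{-\lfloor2^Ji/3\rfloor}$. For $j=1,\dots,J$ it computes, with $H$ sufficiently large,

$$\begin{aligned}
t_j&=\sigma\big(2^J(3-2\hat r_{j-1})\big),\\
\hat r_j&=\sigma\big(2\hat r_{j-1}-3\sigma(1-2t_j)\big),\\
u_j&=\sigma\big(u_{j-1}+\Lambda^{2^{J+1-j}}\sigma(u_{j-1}-Ht_j)\big).
\end{aligned}$$

Whatever $t_j$ is, the increment $\ell(u_j)-\ell(u_{j-1})$ lies within $O(1/K)$ of $[0,2^{J+1-j}]$. Call step $j$ *clean* if $t_j=0$ in the case $z_j=1$, and $t_j\ge1$ in the case $z_j=0$. At a clean step the increment is $z_j2^{J+1-j}+O(1/K)$.

While $\hat r_{j-1}\le4$, a clean step at most doubles the error in $\hat r$ and adds at most $C_1\eta$. Also,

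$$|3-2r_{j-1}|\ge3\cdot2^j\operatorname{dist}(z,2^{-j}\mathbb Z).$$

Suppose that $\operatorname{dist}(z,2^{-j^*}\mathbb Z)\ge C_2\delta$, where $C_2$ is large compared with $C_1$. This forces $C_22^{j^*}\delta\le1$. Induction then shows, for all $j\le j^*$, that $|\hat r_{j-1}-r_{j-1}|\le C_1(2^j-1)\eta\le1$ and that step $j$ is clean. Summing the increments gives

$$|\ell(u_J)-2^Jx|\le C2^{J-j^*}. \tag{2.1}$$

Let $j^*$ be the largest integer with $2^{-j^*}\ge6C_2\delta$. If $j^*<1$, then (2.1) is trivial for all three values of $i$. Otherwise the three numbers $2^{j^*}z$ are $1/3$ apart modulo 1, so at least two of them are at distance at least $1/6$ from $\mathbb Z$. Thus (2.1) holds for at least two values of $i$. We run all three in parallel and apply Lemma 1. ∎

We now describe the machine to be simulated. A *program* is a list of instructions executed in order. It acts on integer registers, initially zero, whose number is bounded by an absolute constant. There are two kinds of instruction:

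- **(A)** if $U\ge a$, then $V\leftarrow V+b$, where $U,V$ are registers and $a,b$ are integer constants;
- **(B)** $V\leftarrow U$, where $U$ is a register, a coordinate of the input, or zero.

The *length* of a program is its number of instructions. It has *word size* $B$ if all constants and register contents are bounded in absolute value by $2^B$.

A *sweep* of a register $U\in[0,2^k)$ runs through $j=k-1,\dots,0$. At each $j$ it performs a bounded number of instructions, ending with "if $U\ge2^j$, then $U\leftarrow U-2^j$". During stage $j$, the test $U\ge2^j$ reads the $j$-th binary digit of the original content. Sweeps give ordinary arithmetic, as shown in Appendix A.

**Lemma 3 (Arithmetic).** *Suppose that a register stores a list of integers with $O(J)$ binary digits in total. Copying an entry to or from another register, comparing, adding or multiplying entries, and rearranging digits can each be done by a program of length $O(J^3)$ and word size $O(J)$.*

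In the next two propositions, $J$ is a sufficiently large integer. We are given a program of length $T$ which maps each $I\in\mathbb Z^d$ with $|I|_\infty\le2^{J+1}$ to an integer $2^J\Phi(I)$, where $|\Phi|\le2^J$. We say that it *computes* $\Phi$.

**Proposition 1 (Stable Simulation).** *Let $0<\gamma\le1/2$. There is a ReLU network $\theta$ of width $W_0$ and depth at most $C(T+J^3)$, whose non-zero parameters are signed powers of two, with the following property. For $\eta\le\eta_0(d,\gamma)$, $\theta'\in\mathcal U_\eta(\theta)$, $x\in\Omega$ and $y\in\mathbb R$,*

$$|g_{\theta'}(x)-y|\le C\max_{|2^{-J}I-x|\le C\delta}\Big(|\Phi(I)-y|+\eta+\eta|\Phi(I)|^{1+\gamma}\Big), \tag{2.2}$$

*where $\delta=\eta+2^{-J}$ and $C=C(d,\gamma)$.*

*Proof.* Say that $u>0$ *represents* the integer $U$ with margin $\mu$ if $U+\mu\le\ell(u)\le U+1-\mu$. Copying $u$ to the next layer reduces its margin by at most $1/K$, even for $\eta=1/2$. Instruction (B) is implemented by a copy, or by the bias $\Lambda^{1/2}$.

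For instruction (A), let $u,v$ represent $U,V$ with margin at least $3/K$, and form

$$t_+=\sigma(\Lambda^{-a}u-1),\qquad t_-=\sigma(1-\Lambda^{-a}u).$$

If $U\ge a$, then $\Lambda^{-a}u\ge8$, so $t_-=0$ and $t_+\ge1/4$. Otherwise $\Lambda^{-a}u\le1/8$, so $t_+=0$ and $t_-\ge1/4$. Hence, for $H$ large,

$$v'=\sigma\big(\Lambda^b\sigma(v-Ht_-)+\sigma(v-Ht_+)\big)$$

represents the new content of $V$. This takes three layers and reduces all margins by at most $3/K$.

To read the input, apply Lemma 2 to each coordinate of $x$. Carry the results $u_1,\dots,u_d$ through the following layers. Run $m=2d+1$ copies of the program in parallel, where copy $i$ reads $\Lambda^{i/m}u_j$ as its $j$-th input.

For each $j$, at most one $i$ satisfies $\operatorname{dist}(\ell(u_j)+i/m,\mathbb Z)<1/(2m)$. So at least $d+1$ copies are *good*, meaning that all their inputs start with margin $1/(2m)$. The vector $I$ represented in a good copy satisfies $|2^{-J}I-x|\le C\delta\le1$.

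Choose $K$ to be a multiple of $2m$ which exceeds $Cm(T+J^3)$. Then all weights are signed powers of two, and the margins in the good copies stay above $3/K$. These copies execute the program correctly.

To produce the output, write $\Phi^\pm=\max\{\pm\Phi,0\}=\sum_{|j|\le J}\phi_j^\pm2^j$ in binary. Using Lemma 3, extend the program so that it ends with a sweep which meets the digits $\phi_j^\pm$ in order of decreasing $|j|$. From the neuron $t_-$ of the test which reads $\phi^\pm_j$, form

$$\sigma(2^j-2^{j+3}t_-)=(1+O(\eta))\,\phi_j^\pm2^j,$$

and add this to an accumulator $S^\pm$.

This term passes through at most $C(1+|j|)$ further layers. Its relative error is therefore at most $(1+\eta)^{C(1+|j|)}-1\le C\eta2^{\gamma|j|}$. In each good copy we obtain

$$|S^\pm-\Phi^\pm(I)|\le C\eta\sum_{2^j\le|\Phi(I)|}2^{j+\gamma|j|}\le C\eta\big(1+|\Phi(I)|^{1+\gamma}\big).$$

The output of the network is the median of the $S^+$ minus the median of the $S^-$, computed by Lemma 1. Each exact median lies between two values from good copies. Since $|\Phi^\pm-y^\pm|\le|\Phi-y|$, this proves (2.2). ∎

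The proof shows that all but the first and last $O(J)$ layers tolerate relative errors of 50%. It also shows that, for word size $B\ge CJ$, the parameters can be taken of the form $0$ or $\pm2^k$ with $|k|\le CK2^B$.

With an arbitrary activation we store the registers in the usual way and pay for the word size in precision. The proof is in Appendix B.

**Proposition 2 (Simulation with Any Activation).** *Let $\rho$ be admissible. Suppose that the program has word size $B\ge J$, that $1\le T\le2^B$, and that $\eta\le2^{-CB}$. Then there is a network $\theta$ of width $W_0$ and depth at most $CT$ such that, for $\theta'\in\mathcal U_\eta(\theta)$, $x\in\Omega$ and $y\in\mathbb R$,*

$$|g^\rho_{\theta'}(x)-y|\le\max_{|2^{-J}I-x|\le C2^{-J}}|\Phi(I)-y|+C2^{-J}.$$

## 3 Representation of Sparse Sets using Register Programs

Our programs cannot double a register or add two registers in one step, so they cannot run the usual bit extraction directly. Nevertheless, the block encoding of sparse vectors from [16] can be adapted to them.

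**Theorem 4.** *Let $1\le M\le N$, and let $S\subset\{0,\dots,N-1\}$ have at most $M$ elements. Put $\mathcal H=M\log(2N/M)$ and let $B\ge C\log(2N)$. Then a program of word size $B$ and length at most*

$$C\big(\mathcal H/B+\sqrt{\mathcal H}+\log(2N)\big)$$

*maps each $I\in\{0,\dots,N-1\}$ to $1_S(I)$.*

Here $\mathcal H$ is, up to a constant, the number of bits in our description of $S$. The program splits this description into blocks, selects one block and sweeps it.

*Proof.* Let $\alpha=\lceil\log(2N/M)\rceil$. Adjoin to $S$ all multiples of $2^{\alpha-1}$ in $[0,N)$. This gives points $0=i_1<\dots<i_R$ with $R\le3M$.

The $t$-th *record* consists of the flag $1_S(i_t)$ followed by the $\alpha$ binary digits of the gap $i_{t+1}-i_t$. The last gap is taken to be zero. Group the records into blocks of

$$b=\left\lceil\frac{\min\{B/2,\sqrt{\mathcal H}\}}{\alpha+1}\right\rceil$$

records, padding the last block with zeros. Each block is an integer with $b(\alpha+1)\le B$ digits. Since $M(\alpha+1)\le3\mathcal H$, there are at most $C(\mathcal H/B+\sqrt{\mathcal H})$ blocks.

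Start with $D=I$ and $Y=0$. Consider a block $w$ with first point $i$, and let $w',i'$ belong to the preceding block, with $w'=i'=0$ for the first block. Include two instructions which add $w-w'$ to $Y$ and $i'-i$ to $D$ if $I\ge i$. These sums telescope. Afterwards $Y$ is the last block whose first point $i$ is at most $I$, and $D=I-i$. If $I\in S$, its record lies in this block.

Now sweep $Y$. At each non-zero digit of a gap, subtract its place value within that gap from $D$. On reaching the flag of record $t$ we then have $D=I-i_t$. At this point compute

$$Z=\text{flag}+1_{D\ge0}-1_{D\ge1}$$

in a spare register, and add 1 to the output if $Z\ge2$. This happens exactly when $I=i_t\in S$. The sweep has length $O(b(\alpha+1))=O(\sqrt{\mathcal H}+\log(2N))$. ∎

## 4 Stable Approximation of Sobolev and Besov Functions

We first construct a piecewise polynomial approximation which a short program can evaluate. The multiscale quantization is that of Birman and Solomyak [3], in essentially the form used in [16]. We leave the finest level free, because features below the scale $\eta$ will have to be removed when $p<\infty$.

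**Proposition 3.** *Let $\|f\|_X\le1$ and $l_0\ge1$. Put $n=2^{dl_0}$ and $l_1=\lceil sl_0/\beta\rceil$, and let $h=2^{-l^*}$ with $0\le l^*\le l_1$. There is a function $F$, polynomial of degree at most $s$ on each half-open dyadic cube of side $h$, such that*

$$\|f-F\|_{L_p}\le C\big(n^{-s/d}+\omega_1(f,h)_p\big),\qquad\|F\|_{L_{(1+\gamma)p}}\le C.$$

*Here $\gamma\in(0,1/2]$ depends only on $s,p,q,d$.*

*Moreover, let $J$ be a sufficiently large constant multiple of $l_1$, and let $B\ge Cl_0$. Then a program of word size $B$ and length at most $C(n/B+\sqrt n)$ computes a function $\Phi$ with $|\Phi(I)-F(y_I)|\le2^{-J}$, where $y_I$ is the point of $2^{-J}\mathbb Z^d\cap[0,1)^d$ nearest to $2^{-J}I$.*

*Proof.* We use only that $X\subset B^s_\infty(L_q(\Omega))$. Decreasing $q$ while preserving (1.1), we may assume that $q\le p$ and $q<\infty$. Put $\kappa=s-d/q+d/p>0$.

Let $\Pi_l$ be the $L_2$-orthogonal projection onto piecewise polynomials of degree at most $s$ on the dyadic cubes of side $2^{-l}$. It is bounded on every $L_t$, $1\le t\le\infty$, uniformly in $l$. Whitney's estimate [5, 6] therefore gives

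$$\|f-\Pi_lf\|_{L_q}\le C2^{-sl},\qquad\|f-\Pi_lf\|_{L_p}\le C\omega_1(f,2^{-l})_p.$$

Expand $f_l=\Pi_lf-\Pi_{l-1}f$, with $\Pi_{-1}=0$, in the $N_l\asymp2^{dl}$ local monomials $(2^lx-\mathbf i)^\alpha$, each supported on its cube. The $L_t$-norm of such an expansion is comparable to $2^{-dl/t}$ times the $\ell^t$-norm of its coefficients. The coefficients of $f_l$ thus have $\ell^q$-norm at most $C2^{(d/q-s)l}$.

Choose powers of two

$$\delta_l\asymp\begin{cases}2^{-sl_0}\,2^{l-l_0},&l\le l_0,\\ 2^{-sl_0}\,2^{(d/q-s+\kappa/2)(l-l_0)},&l>l_0.\end{cases}$$

Round the coefficients of $f_l$ toward zero to multiples of $\delta_l$, call the result $F_l$, and set $F=\sum_{l\le l^*}F_l$. The difference $f_l-F_l$ is $O(\delta_l)$ in $L_\infty$ and $O(2^{-sl})$ in $L_q$. For $l\le l_0$ we use the first bound. For $l>l_0$, Hölder's inequality gives

$$\|f_l-F_l\|_{L_p}\le C\delta_l^{1-q/p}2^{-slq/p}\le C2^{-sl_0}2^{-\kappa(l-l_0)/2}.$$

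Summing over $l$ and adding $\|f-\Pi_{l^*}f\|_{L_p}$ proves the error bound. For $t=(1+\gamma)p$ we have $\|F_l\|_{L_t}\le C2^{(d/q-d/t-s)l}$, which is summable if $\gamma$ is small.

To evaluate $F$, let $S^\pm_{l,j}$, $j\ge0$, index those coefficients of $F_l$ which have sign $\pm$ and whose modulus has the binary digit $2^j\delta_l$. By Chebyshev's inequality,

$$|S^\pm_{l,j}|\le M_{l,j}:=\min\big\{N_l,\ C2^{(d-sq)l}(2^j\delta_l)^{-q}\big\}.$$

Only $O(l_0^2)$ of these sets are non-empty. With $t=|l-l_0|$ we have

$$\begin{aligned}
N_l&\asymp n2^{-dt},& M_{l,j}&\le CN_l\,2^{q((s+1)t-j)}&&(l\le l_0),\\
N_l&\asymp n2^{dt},& M_{l,j}&\le Cn\,2^{-q(\kappa t/2+j)}&&(l>l_0).
\end{aligned}$$

Apply the inequality $M\log(2N/M)\le C_\lambda M^\lambda N^{1-\lambda}$, valid for $M\le N$ and $0<\lambda<1$. Take $\lambda$ close to 0 in the first case and close to 1 in the second. In both cases,

$$\mathcal H_{l,j}:=M_{l,j}\log(2N_l/M_{l,j})\le Cn\,2^{-c(t+j)}.$$

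Hence $\sum\mathcal H_{l,j}\le Cn$ and $\sum\sqrt{\mathcal H_{l,j}}\le C\sqrt n$.

The program first computes $y_I$. For each non-empty $S^\pm_{l,j}$ and each monomial on the level $l$ cube containing $y_I$, it tests membership using Theorem 4. If the test succeeds, it adds $\pm2^j\delta_l$ times the value of that monomial to a running sum. Finally it rounds the sum to a multiple of $2^{-J}$.

All these numbers are dyadic rationals with $O(l_0)$ digits, and $|\Phi|\le2^J$ by the choice of $J$. By Lemma 3, the total length is at most $C(n/B+\sqrt n+l_0^5)\le C(n/B+\sqrt n)$. ∎

*Proof of Theorem 1.* Apply Proposition 3 with $B=C\sqrt n$, followed by Proposition 1. The resulting depth is at most $C\sqrt n$, so we can choose $n\asymp L^2$. For bounded $L$ the zero network suffices. By (1.2), both $2^{-J}$ and $\omega_1(f,2^{-l_1})_p$ are $O(n^{-s/d})$. It remains to estimate (2.2) with $y=f(x)$.

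If $p=\infty$, take $l^*=l_1$, which does not depend on $\eta$. Then $F$ is bounded, $f$ is continuous, and

$$|F(y_I)-f(x)|\le\|F-f\|_{L_\infty}+\omega_1(f,C\delta)_\infty\le C\big(n^{-s/d}+\omega_1(f,\eta)_\infty\big).$$

If $p<\infty$, let $l^*\le l_1$ be maximal with $h=2^{-l^*}\ge\eta$. Then $\delta\le2h$ and $\omega_1(f,h)_p\le2\omega_1(f,\eta)_p+Cn^{-s/d}$.

For a dyadic cube $Q$ of side $h$, let $Q^*$ be the union of all such cubes within distance $Ch$ of $Q$. When $x\in Q$, every $y_I$ arising in (2.2) lies in $Q^*$. Let $c_Q$ be the mean of $f$ over $Q^*$. Equivalence of norms on polynomials gives $\sup_{Q^*}|F-c_Q|\le Ch^{-d/p}\|F-c_Q\|_{L_p(Q^*)}$, and so

$$\Big\|\sup_{y\in Q^*}|F(y)-f(\cdot)|\Big\|_{L_p(Q)}\le C\|F-f\|_{L_p(Q^*)}+C\|f-c_Q\|_{L_p(Q^*)}.$$

The sets $Q^*$ have bounded overlap. By Jensen's inequality,

$$\sum_Q\|f-c_Q\|^p_{L_p(Q^*)}\le Ch^{-d}\iint_{|x-y|\le Ch}|f(x)-f(y)|^p\,dx\,dy\le C\omega_1(f,h)_p^p.$$

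Equivalence of norms also gives

$$\sum_Q|Q|\sup_{Q^*}|F|^{(1+\gamma)p}\le C\int_\Omega|F|^{(1+\gamma)p}\le C.$$

Inserting these bounds in (2.2) proves the theorem for the ReLU.

Finally, let $\rho$ be rectifying. There are a sign and a constant $a\ne0$ such that $\rho(\pm\lambda z)/(a\lambda)\to\sigma(z)$ locally uniformly, either as $\lambda\to\infty$ or as $\lambda\to0^+$. Multiply the incoming parameters of each hidden neuron by $\pm\lambda$, and its outgoing weights by $1/(a\lambda)$. This rescaling is diagonal, so it preserves relative perturbations. The resulting $\rho$-networks converge to the ReLU networks uniformly over $x\in\Omega$ and $\theta'\in\mathcal U_{\eta_0}(\theta)$. ∎

The last step also applies to softplus, GELU, SiLU and ELU, since each differs from $\sigma$ by a bounded function.

*Proof of Theorem 2.* Let $B=\lfloor c\log(1/\eta)\rfloor$, with $c$ small enough for Proposition 2. Choose $n=2^{dl_0}$ comparable to a small multiple of $L\min\{L,B\}$. As before, bounded $L$ is trivial. The program of Proposition 3, with $l^*=l_1$, then has length $T$ at most a small multiple of $L$.

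The hypothesis on $\eta$ ensures that $B\ge Cl_0$, $B\ge J$ and $T\le2^B$. Proposition 2 gives a network of depth at most $L$. The estimates in the preceding proof bound its error by $Cn^{-s/d}$. ∎

## 5 Lower Bounds

The main step is to show that, for an activation which is not rectifying, few sign patterns survive perturbation.

**Theorem 5.** *Let $\rho$ be admissible and not rectifying. There is a set $\mathcal S$ of at most $2^N$ measurable functions on $[1/2,1]^d$, where*

$$N=CW^2L\big(\log(1/\eta)+\log^\nu(2WL)\big),$$

*with the following property. For every $\theta\in\Theta^{W,L}$ there is an $S\in\mathcal S$ such that, at each $x$, we have $S(x)=\operatorname{sgn}g^\rho_{\theta'}(x)$ for some $\theta'\in\mathcal U_\eta(\theta)$.*

We first deduce Theorem 3.

*Proof of Theorem 3.* By [16, Theorem 3], ReLU networks of width $W$ and depth $L$ have worst-case $L_p$-error at least $c(W^3L^2)^{-s/d}$ on the unit ball of $X$. A $\rho$-network of width $W$ is a ReLU network of width $CW$. This gives the first term in (1.3).

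For the second term, let $\lambda\in[1-\eta,1+\eta]^d$ act on $x$ coordinatewise. Scaling the first layer shows that $g_\theta(\lambda x)=g_{\theta'}(x)$ for some $\theta'\in\mathcal U_\eta(\theta)$. Hence, for any $\tilde f$ and $\theta$,

$$\|\tilde f-\tilde f(\lambda\,\cdot)\|_{L_p(\Omega\cap\lambda^{-1}\Omega)}\le Ce^\rho_\eta(\tilde f,\theta).$$

Given $\|f\|_X\le1$, put $\tilde f(x)=f(1+\ln x_1,\dots,1+\ln x_d)$ on $[1/e,1]^d$. Smooth changes of variables and extension from a cube are bounded on Sobolev and Besov spaces [6, 18], so $\tilde f$ extends to $\Omega$ with $\|\tilde f\|_X\le C$. Taking $\lambda_j=e^{h_j}$ with $|h|\le\eta/2$ gives $\omega_1(f,\eta/2)_p\le Ce^\rho_\eta(\tilde f,\theta)$. This proves (1.3).

For (1.4), divide $[1/2,1]^d$ into $n$ equal cubes with $2N\le n\le CN$. On cube $i$, let $\varphi_i$ be a rescaled copy of a fixed smooth bump, equal to 1 on the concentric cube $Q_i$ of half the side length. For every $\alpha\in\{\pm1\}^n$, the function $f_\alpha=cn^{-s/d}\sum_i\alpha_i\varphi_i$ lies in the unit ball of $X$.

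For each $S\in\mathcal S$, choose $b(S)\in\{\pm1\}^n$ so that $S\ne-b_i(S)$ on at least half of $Q_i$. A Hamming ball of radius $n/10$ has fewer than $2^{n/2}$ elements. So some $\alpha$ differs from every $b(S)$ in at least $n/10$ places.

For this $\alpha$ and any $\theta$, there is a set of measure at least $c$ on which $|f_\alpha|=cn^{-s/d}$ and, at each point, some perturbation of $\theta$ fails to have the sign of $f_\alpha$. Thus $e^\rho_\eta(f_\alpha,\theta)\ge cn^{-s/d}$. ∎

The same argument explains the size of the weights in Theorem 1. Suppose that the non-zero parameters have moduli in $[2^{-R},2^R]$, with $R\ge1$. Then each $\mathcal U_\eta(\theta)$ meets a fixed grid of $(CR/\eta)^{CW^2L}$ points. For any activation, the rate $L^{-2s/d}$ at fixed width then requires $\log(R/\eta)\ge cL$.

We turn to Theorem 5. Let $Z$ be the zero set of $\rho$. Since $\rho$ is not rectifying, there are two possibilities at infinity and two at zero.

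- It is *linear at infinity* if both outer slopes are non-zero. Otherwise both vanish, and it is *constant at infinity*.
- It is *linear at zero* if $Z=\{0\}$. Otherwise $\rho(0)\ne0$ or $\rho$ vanishes near 0, and we call it *constant at zero*.

Define $\psi(t)=t$ if $t\ge0$ and $\rho$ is linear at infinity, or if $t\le0$ and $\rho$ is linear at zero. Put $\psi(t)=0$ in all other cases. This 1-Lipschitz function describes how $\rho$ acts on exponents.

Regard the network as a layered graph whose edges are its non-zero parameters. Biases are edges from a constant vertex of value 1 in the preceding layer. There are at most $V=CWL$ vertices and $P=CW^2L$ edges.

With a relative change of at most $\eta/8$, round the parameter on each edge $e$ to $\mu_e2^{k_e}$. Here $k_e\in\mathbb Z$, $1\le|\mu_e|<2$, and $\mu_e$ belongs to a fixed set of size $C/\eta$. There are at most $(C/\eta)^P$ choices of the graph and the $\mu_e$. The task is to control the unbounded vector $k=(k_e)$.

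For $x\in[1/2,1]^d$ we define a *reference evaluation* of the network. Write the value of each non-zero vertex $u$ as $\xi_u2^{m_u}$, with $m_u\in\mathbb Z$ and $1\le|\xi_u|<2$. Let $D=\lceil C_0\log(W/\eta)\rceil$ with $C_0$ large. At a hidden or output vertex $v$, proceed as follows.

1. Let $n_v$ be the largest exponent $m_u+k_e$ among the non-zero incoming terms $\mu_e\xi_u2^{m_u+k_e}$. Discard the terms with exponent below $n_v-D$. Write the sum of the others as $\zeta2^{n_v}$.
2. Choose $\zeta'$ with $|\zeta'-\zeta|\le\eta/8$ which is at distance at least $\eta/24$ from 0 and, if $|n_v|\le D$, from $2^{-n_v}\partial Z$. There are at most three points to avoid, so one of the four numbers $\zeta\pm\eta/24$, $\zeta\pm\eta/8$ works. Take the smallest that does, and put $z=\zeta'2^{n_v}$.
3. Give the output vertex the value $z$. Give a hidden vertex the value $\rho(z)$, with two exceptions. If $n_v>D$ and $\rho$ is linear at infinity, omit the intercept of the affine piece containing $z$. If $n_v<-D$ and $\rho$ is constant at zero, use $\rho(0)$.

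If there is no non-zero incoming term, we put $n_v=-\infty$ and $z=0$, and a hidden vertex has the value $\rho(0)$.

**Lemma 4.** *The reference evaluation has the following properties, where $D_1=CD>D$.*

*(a) Its output is $g^\rho_{\theta'}(x)$ for some $\theta'\in\mathcal U_\eta(\theta)$.*

*(b) Every non-zero hidden vertex satisfies $|m_v-\psi(n_v)|\le D_1$.*

*(c) A hidden vertex is non-zero if $\rho$ is linear at zero and $n_v>-\infty$, or if $\rho$ is linear at infinity and $n_v>D$.*

*(d) If $n_v$ is finite, a hidden vertex has the value $w2^{\epsilon n_v}$, where $w$ and $\epsilon\in\{0,1\}$ depend only on $\zeta$ and on the truncation of $n_v$ to $[-D-1,D+1]$. If $w\ne0$, then $|m_v-\epsilon n_v|\le D_1$.*

*Proof.* We have $\eta/24\le|\zeta'|\le CW$. If $n_v>D$, then $|z|\ge\eta2^D/24$, so $z$ lies in an unbounded piece of $\rho$. If $n_v<-D$, then $|z|\le CW2^{-D}$, so $z$ lies in a piece adjacent to 0.

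For large $C_0$, the two exceptions in step 3 are thus relative changes of at most $\eta/8$. We absorb them into the outgoing weights. Steps 1 and 2 change the sum by at most $\eta2^{n_v}/4$. We absorb this into the weight of a term with exponent $n_v$, whose modulus is at least $2^{n_v}$. Together with the initial rounding, each parameter changes by a factor in $[1-\eta,1+\eta]$. This proves (a).

If $|n_v|>D$, the value is either a fixed non-zero slope times $\zeta'2^{n_v}$, or one of the constants $\rho(\pm\infty),\rho(0)$. In the first case $\psi(n_v)=n_v$ and we take $\epsilon=1$. In the second $\psi(n_v)=0$ and we take $\epsilon=0$.

If $|n_v|\le D$, take $\epsilon=0$. We have $c\min\{1,\operatorname{dist}(z,Z)\}\le|\rho(z)|\le C(1+|z|)$. By step 2, either $z\in Z$ or $2^{-CD}\le|\rho(z)|\le2^{CD}$. Since $z\ne0$, these observations give (b), (c) and (d). ∎

For a directed path $\pi$, put $k(\pi)=\sum_{e\in\pi}k_e$, which is 0 for the empty path. The next lemma says that, as $x$ varies, the exponents stay near polynomially many path sums. Below we use that $M$ affine functions on $\mathbb R^P$ have at most $(2M+1)^P$ sign patterns.

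**Lemma 5.** *Fix the graph and put $T=4LD_1$. To each $k$ one can assign a family $\mathcal P(k)$ of at most $V^3+1$ paths, including the empty path, such that:*

*(a) for every $x$ and every non-zero vertex $v$ other than the output, $|m_v-k(\pi)|\le T$ for some $\pi\in\mathcal P(k)$;*

*(b) at most $2^{CP\log^\nu(2WL)}$ different families occur as $k$ varies.*

*Proof.* The empty path serves for the input and constant vertices. If $\rho$ is constant both at zero and at infinity, it serves for all vertices, by Lemma 4(b).

Suppose next that $\rho$ is linear at zero. By Lemma 4(c), the set of zero vertices depends only on the graph, and we discard them. Put $\bar m=0$ at the input and constant vertices, and define

$$\bar m_v=\psi\Big(\max_{e=(u,v)}(\bar m_u+k_e)\Big).$$

Lemma 4(b) and induction give $|m_v-\bar m_v|\le1+LD_1$. Since $\psi(t)\in\{0,t\}$, we have $\bar m_v=k(\pi_v)$, where $\pi_v$ is empty or extends some $\pi_u$ by one edge. The family of these paths is determined by the set of their last edges. So there are at most $2^P$ families.

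In the remaining case $\rho$ is constant at zero and linear at infinity, so $\psi(t)=\max\{t,0\}$ and $\nu=2$. A signal can now disappear, but only when its exponent is small.

For a non-empty path $\pi$, let $\underline k(\pi)$ be the minimum of $k$ over its non-empty initial segments. Say that $\pi$ *dominates* a path $\pi'$ with the same endpoints if $k(\pi)\ge k(\pi')$ and $\underline k(\pi)\ge\underline k(\pi')$. Besides the empty path, $\mathcal P(k)$ will contain, for each pair of endpoints, one path for each maximal value of the pair $(k,\underline k)$. Every non-empty path is then dominated by a member of $\mathcal P(k)$.

*Size of the family.* Fix endpoints $a,v$. For real $t$, let $A_t$ be the set of vertices reachable from $a$ by a path with $\underline k\ge t$. After leaving $a$, every such path stays in $A_t$.

Conversely, suppose that $v\in A_t$, and let $\pi$ maximize $k$ among the paths from $a$ to $v$ which stay in $A_t$. Each initial segment of $\pi$ is then maximizing for its own endpoint. That endpoint lies in $A_t$, so the segment has sum at least $t$. Hence $\underline k(\pi)\ge t$.

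It follows that $\max\{k(\pi):\underline k(\pi)\ge t\}$ depends only on $A_t$. These sets are nested, so this maximum takes at most $V$ values. There are therefore at most $V$ maximal pairs for the given endpoints.

*Property (a).* Every non-zero vertex has $m_v\ge-D_1$. If $m_v\le3LD_1$, use the empty path. Otherwise follow maximizing edges backwards from $v$ until the first vertex $a$ with $m_a\le3LD_1$. This gives a path $\pi'$ from $a$ to $v$, and Lemma 4(b) yields

$$m_v\le m_a+k(\pi')+LD_1,\qquad m_a+\underline k(\pi')>2LD_1.$$

Both inequalities persist for a path $\pi\in\mathcal P(k)$ dominating $\pi'$. Let $\pi_j$ consist of the first $j$ edges of $\pi$, ending at $u_j$. By induction and Lemma 4(b) and (c), each $u_j$ has $n_{u_j}>D$, is non-zero, and satisfies

$$m_{u_j}\ge m_a+k(\pi_j)-jD_1.$$

Thus $|m_v-m_a-k(\pi)|\le LD_1$. Since $|m_a|\le3LD_1$, this proves (a).

*Property (b).* We select the family by doubling, as in Gusfield's bound for parametric shortest paths [8], and count sign patterns round by round, as in [1, 7]. Let $\mathcal P_j$ be the part of the family whose endpoints are at most $2^j$ layers apart. Then $\mathcal P_0$ consists of the edges. For a concatenation of paths,

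$$\underline k(\pi\pi')=\min\{\underline k(\pi),\ k(\pi)+\underline k(\pi')\}.$$

So replacing both halves of a path by dominating paths gives a dominating path. We can therefore select $\mathcal P_{j+1}$ from the members of $\mathcal P_j$ and their pairwise concatenations, breaking ties by a fixed rule.

This selection depends only on the signs of $k(\pi)-k(\pi')$, where $\pi,\pi'$ range over the initial segments of the candidates. These are at most $V^C$ linear functions of $k$. Given $\mathcal P_j$, there are thus at most $V^{CP}$ possibilities for $\mathcal P_{j+1}$. After $O(\log(2L))$ rounds we obtain (b). ∎

*Proof of Theorem 5.* Fix the graph, the $\mu_e$ and a family $\mathcal P$. Let $\mathcal F$ be the set of linear functions $k\mapsto k(\pi)$ and $k\mapsto k(\pi)+k_e$, for $\pi\in\mathcal P$ and all edges $e$. It contains the zero function.

Call two integer vectors $k,\tilde k$ with $\mathcal P(k)=\mathcal P(\tilde k)=\mathcal P$ *equivalent* if they give the same signs to all of the functions

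$$\lambda-\lambda'-j,\qquad\lambda,\lambda'\in\mathcal F,\quad j\in\mathbb Z,\quad|j|\le4T.$$

There are at most $(VT)^{CP}$ equivalence classes. We claim that equivalent vectors give reference evaluations with the same output sign at every $x$.

We prove by induction that each vertex $v$ other than the output is either zero in both evaluations, or satisfies

$$\xi_v=\tilde\xi_v,\qquad m_v-k(\pi)=\tilde m_v-\tilde k(\pi)\in[-T,T]\quad\text{for some }\pi\in\mathcal P. \tag{5.1}$$

This is clear for the input and constant vertices, and for vertices with no non-zero incoming term.

At any other vertex, the induction hypothesis shows that each incoming exponent has the form $\lambda(k)+j$ in one evaluation and $\lambda(\tilde k)+j$ in the other, with the same $\lambda\in\mathcal F$ and $|j|\le T$. Since $2T+D+1\le4T$, equivalence implies that the two evaluations have the same maximizing edges and retain the same terms, with the same differences of exponents. They also have the same truncation of $n_v$ to $[-D-1,D+1]$. Hence they have the same $\zeta$ and $\zeta'$. At the output vertex this proves the claim.

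At a hidden vertex, Lemma 4(d) shows that both values are zero, or else that $\xi_v=\tilde\xi_v$ and

$$m_v=\lambda(k)+j,\qquad\tilde m_v=\lambda(\tilde k)+j$$

for some $\lambda\in\mathcal F$ and $|j|\le2T$. By Lemma 5(a), choose $\pi\in\mathcal P$ with $|m_v-k(\pi)|\le T$. The integer $\lambda(k)-k(\pi)$ has modulus at most $3T$, so by equivalence it equals $\lambda(\tilde k)-\tilde k(\pi)$. This gives (5.1).

Let $\mathcal S$ be the set of sign functions of all reference evaluations. They are measurable, and Lemma 4(a) gives the required property. Counting the graphs, the $\mu_e$, the families and the equivalence classes, we get

$$|\mathcal S|\le(C/\eta)^P\cdot2^{CP\log^\nu(2WL)}\cdot(VT)^{CP}\le2^N.\qquad∎$$

## Appendix A: Elementary Constructions

*Proof of Lemma 1.* Let $a,b\ge0$. The perturbed expression $\sigma(a+\sigma(b-a))$ computes $\max\{a,b\}$ with relative error $O(\eta)$. On the other hand,

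$$M(a,b):=\sigma(a-\sigma(a-b))=\min\{a,b\}+O(\eta a),$$

which is inadequate when $a$ is much larger than $b$.

To repair this, put $a'=\sigma(a-4\sigma(a-2b))$. Then $a'\le(1+C\eta)a$ always, $a'=(1+O(\eta))a$ if $a\le b$, and $a'=0$ if $a\ge4b$. In particular $a'\le5\min\{a,b\}$. Therefore $M(a',b)\le(1+C\eta)\min\{a,b\}$ always, and $M(a',b)=(1+O(\eta))a$ if $a\le b$.

Define $b'$ symmetrically. The maximum of $M(a',b)$ and $M(b',a)$ computes $\min\{a,b\}$ with relative error $O(\eta)$.

Now use these maxima and minima as the comparators of a sorting network on $m$ inputs. The exact operations are monotone and positively homogeneous, so the total relative error is at most $C(m)\eta$. ∎

The use of a median to discard exceptional copies of a network is due to [10], and its implementation by a sorting network to [16].

*Proof of Lemma 3.* A sweep of a register can add any fixed integer linear combination of its digits to another register. It can simultaneously save the digits in a spare register, from which the original is restored. This handles copying and rearranging digits. Signed integers are first made non-negative by adding a constant.

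To overwrite one digit by the NAND of two digits, use a sweep which sets the target digit to 1 and accumulates the sum of the two source digits in a spare register. If that sum is at least 2, subtract the place value of the target digit. This takes $O(J)$ instructions. Schoolbook arithmetic needs $O(J^2)$ such Boolean steps and $O(J)$ digits of workspace. ∎

## Appendix B: Simulation with an Arbitrary Activation

*Proof of Proposition 2.* We first use exact ReLUs and identities. Let $m=2d+1$. A real number $u$ now represents $U$ with margin $\mu$ if $U+\mu\le u\le U+1-\mu$. Run $m$ copies of the program, where copy $i$ reads the inputs $2^Jx_j+i/m$. As in Proposition 1, at least $d+1$ copies are good, with initial margin $1/(2m)$.

Instruction (B) is affine, with zero represented by $1/2$. Instruction (A) is implemented by

$$v'=v+b\big[\sigma(4m(u-a)+1)-\sigma(4m(u-a))\big].$$

The bracket always lies in $[0,1]$, and it equals $1_{U\ge a}$ when the margin is at least $1/(4m)$. The output is $2^{-J}$ times the median of the $m$ results, computed by a sorting network. Since $T\le2^B$, all quantities in all copies are bounded by $R/2$ for some $R=2^{O(B)}$.

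The function $\rho$ has a kink at some $z_0$, and it is affine with non-zero slope near some $z_1$. For $|t|\le R$ and small $c$, both $t$ and $\sigma(t)$ are therefore affine functions, with coefficients $O(R)$, of

$$\rho(z_0+ct/R)\quad\text{and}\quad\rho(z_1+ct/R).$$

This turns the computation into a $\rho$-network of width $O(d)$ and depth $O(T)$, whose parameters are bounded by $R^C$.

A relative perturbation $\eta$ adds an error of at most $\eta R^C$ to each register at each step. In a good copy these errors only add, because the brackets do not change while the margins exceed $1/(4m)$. In the other copies the brackets remain bounded, so all arguments stay in $[-R,R]$.

The hypothesis on $\eta$ gives $T\eta R^C<1/(4m)$. Thus the good copies execute the program correctly, and the median is computed with absolute error $O(1)$. The exact median lies between two results of good copies, each within 1 of a value $2^J\Phi(I)$ with $|2^{-J}I-x|\le C2^{-J}$. Multiplying by $2^{-J}$ gives the stated bound. ∎
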